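# Reinforced Multicategory Support Vector Machines Need Exponentially More Data Than One-Versus-Rest

Claude

*Autonomous unpublished manuscript*

Reinforced multicategory support vector machines (RMSVMs) add a sum-to-zero constraint to a loss of one-versus-rest form, and in return they can be Fisher consistent. In this article, we determine what the constraint costs. Suppose that each of $k$ classes is separated from the others by a hyperplane with margin $\rho$, in a space of arbitrary dimension. The linear one-versus-rest SVM then needs $O(k^2/\rho^2)$ observations. We prove that the Fisher consistent RMSVMs need $k^{\Theta(k\log^2(1/\rho))}$ observations in the worst case when $3\le k\le\rho^{-c}$. For all $k$ and $\rho$, the logarithm of the required sample size is $\min\{k,\rho^{-1/2}\}$ up to logarithmic factors. The lower bounds concern the misclassification rate of the fitted rule. They hold for every uniformly continuous kernel, even if an oracle selects the tuning parameters.

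**Key Words:** Fisher consistency; Kernel learning; Sample complexity; Sum-to-zero constraint.

## 1. INTRODUCTION

A multicategory Support Vector Machine (SVM) can be trained one class at a time or for all classes at once. Which is better has long been debated. The one-versus-rest SVM can be inconsistent where no class has conditional probability above one half. Lee, Lin, and Wahba (2004) removed this defect with a simultaneous machine whose decision functions sum to zero. Liu and Yuan (2011) connected the two approaches through the family of reinforced hinge losses, indexed by $\gamma\in[0,1]$, and proved that Fisher consistency holds exactly for $\gamma\le1/2$. In experiments, however, a well-tuned one-versus-rest SVM is hard to beat (Rifkin and Klautau 2004).

Fisher consistency concerns minimization over all functions. Liu and Yuan observed that it is a poor guide with the linear kernel and a better one with richer kernels, and they asked about the convergence behavior of their family. The behavior of losses on a *fixed* function class has since been studied in depth (Long and Servedio 2013; Zhang and Agarwal 2020; Awasthi et al. 2022). Daniely, Sabato, and Shalev-Shwartz (2012) compared the standard approaches for linear classifiers. Doğan, Glasmachers, and Igel (2016) found that several machines, including the RMSVM, fail with the linear kernel on classes arranged around a circle. These results leave open whether a good kernel can repair such failures with a reasonable amount of data.

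In this article, we show that it cannot. There are noiseless problems which the *linear* one-versus-rest SVM learns from polynomially many observations, and on which the RMSVM has constant error until the sample size is exponential in $k$. The sum-to-zero constraint is the cause, since the same lower bound applies when it is imposed on the one-versus-rest loss itself. Over a wide range of $k$ and $\rho$, we determine the exponent up to a constant factor. To our knowledge, no superpolynomial separation between these two approaches was known.

The closest lower bounds are those of Daniely, Linial, and Shalev-Shwartz (2014) for binary kernel machines with label noise. We borrow two ideas from them. One is to average the kernel over rotations. The other is to use a light component of the distribution to force the fit to be nearly equal at two heavy points. In their work the light component consists of noisy labels. Here all labels are correct, and we also cover fits that interpolate the training data. The closest upper bounds are those of Beygelzimer et al. (2019), who used the polynomials of Klivans and Servedio (2008) to obtain one-versus-rest separability in a kernel space. Our upper bounds adapt that construction.

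Section 2 states the results. Section 3 reduces the lower bound to a property of polynomials, and Section 4 gives two examples with this property. Section 5 contains some discussion. All proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 LOSSES, KERNELS, AND SEPARABLE PROBLEMS

Let $\mathbb B$ be the unit ball of $\ell^2$. Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be iid from a distribution $P$ on $\mathbb B\times\{1,\dots,k\}$, where $k\ge3$. For $0<\rho\le1/2$, we write $P\in\mathcal P(k,\rho)$ if there are affine functions $t_j(\mathbf x)=\langle\mathbf w_j,\mathbf x\rangle+\beta_j$, with $\|\mathbf w_j\|\le1$ and $|\beta_j|\le1$, such that almost surely

$$t_Y(\mathbf X)\ge\rho,\qquad t_j(\mathbf X)\le-\rho\quad\text{for all }j\ne Y.\tag{2.1}$$

By a *kernel* we mean a uniformly continuous positive semidefinite function $K$ on $\mathbb B\times\mathbb B$. Polynomial, Gaussian, and Laplace kernels are examples. Write $f_j=b_j+h_j$, with $h_j$ in the reproducing kernel Hilbert space of $K$, and let $\|\mathbf h\|_K^2=\sum_j\|h_j\|_K^2$. We study the solutions $\hat{\mathbf f}$ of

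$$\min_{\mathbf f}\ \frac\lambda2\|\mathbf h\|_K^2+\frac1n\sum_{i=1}^nV(\mathbf f(\mathbf x_i),y_i)\qquad\text{subject to }\sum_{j=1}^kf_j=0.\tag{2.2}$$

The *error* of $\mathbf f$ is $P(Y\ne\operatorname{argmax}_jf_j(\mathbf X))$. Our results hold for any way of breaking ties.

The loss of Lee, Lin, and Wahba and the reinforced losses are

$$V_0(\mathbf f,y)=\sum_{j\ne y}[1+f_j]_+,\qquad V_\gamma(\mathbf f,y)=\gamma[k-1-f_y]_++(1-\gamma)V_0(\mathbf f,y).$$

For $\Lambda\ge1$, let $\mathcal V(\Lambda)$ be the set of losses that satisfy $V_0\le V\le\Lambda V_0$ whenever $\sum_jf_j=0$. Under this constraint, $[k-1-f_y]_+\le V_0(\mathbf f,y)$. Hence, for every $\gamma<1$, the rescaled loss $V_\gamma/(1-\gamma)$ belongs to $\mathcal V(1/(1-\gamma))$. In particular, $\mathcal V(2)$ covers all Fisher consistent RMSVMs. It also contains the loss

$$[1-f_y]_++\sum_{j\ne y}[1+f_j]_+.\tag{2.3}$$

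The one-versus-rest SVM solves (2.2) with the loss (2.3) and *without* the constraint.

### 2.2 SAMPLE COMPLEXITY

Our main result is the following lower bound.

**Theorem 1.** *For every $\Lambda\ge1$ there are $c>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$ and that one of these conditions holds:*

*(a) $\log n\le c\min\{k,\rho^{-1/2}\}$;*

*(b) $k\le\rho^{-c}$ and $\log n\le c\,k\log k\,\log^2(1/\rho)$.*

*Then, for every finite set $\mathcal K$ of kernels and every $\lambda_0>0$, there is a $P\in\mathcal P(k,\rho)$ for which the following event has probability at least $0.99$. For all $K\in\mathcal K$, $\lambda\ge\lambda_0$, and $V\in\mathcal V(\Lambda)$, every solution of (2.2) has error at least $1/(7\Lambda)$. On the same event, this also holds for all rotation invariant kernels and all $\lambda>0$.*

Both $\mathcal K$ and $\lambda_0$ may depend on $n$, $k$, and $\rho$ in any way. Since all candidates fail together, no method of tuning can help. The next theorem gives upper bounds. The letter $C$ denotes absolute constants.

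**Theorem 2.** *Let $P\in\mathcal P(k,\rho)$.*

*(i) The one-versus-rest SVM with the linear kernel and $0<\lambda\le\rho^2/n$ has expected error at most $Ck/(\rho\sqrt n)$.*

*(ii) Let $V\in\mathcal V(\Lambda)$, let $K(\mathbf x,\mathbf x')=1/(2-\langle\mathbf x,\mathbf x'\rangle)$, and set*

$$B=\exp\Big(C\log k\cdot\min\{k\log^2(1/\rho),\ \rho^{-1/2}\}\Big).$$

*If $0<\lambda\le1/(nB^2)$, then a solution of (2.2) has expected error at most $B/\sqrt n$.*

To summarize, say that a sample size *suffices* if one can fix a finite $\mathcal K$ and $\lambda_0>0$ so that, for every $P\in\mathcal P(k,\rho)$, with probability at least $1/2$ some RMSVM with $K\in\mathcal K$, $\lambda\ge\lambda_0$, and $\gamma\le1/2$ has error at most $0.05$. Let $N(k,\rho)$ be the least $N$ such that every $n\ge N$ suffices. Theorem 1 with $\Lambda=2$, Theorem 2, and Markov's inequality give the following.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for $3\le k\le\rho^{-c}$,*

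$$c\,k\log k\,\log^2(1/\rho)\ \le\ \log N(k,\rho)\ \le\ C\,k\log k\,\log^2(1/\rho).$$

*For all $k\ge3$ and $\rho\le1/2$,*

$$c\min\{k,\rho^{-1/2}\}-C\ \le\ \log N(k,\rho)\ \le\ C\log k\cdot\min\{k\log^2(1/\rho),\rho^{-1/2}\}.$$

For example, take $\rho=k^{-2}$. One-versus-rest needs $O(k^6)$ observations, while the RMSVM needs $e^{\Omega(k)}$.

## 3. CONSTRUCTION OF HARD PROBLEMS

We use $m\le k$ of the classes. For $y\le m$, define the cone

$$\mathcal C_y=\Big\{\mathbf f\in\mathbb R^m:\ f_j\le0\text{ for }j\ne y,\ \ \sum_{j=1}^mf_j\ge0\Big\}.$$

If a vector in $\mathbb R^k$ sums to zero and has zero loss for class $y$, then its first $m$ coordinates lie in $\mathcal C_y$. On this cone,

$$\sum_{j\ne y}|f_j|\le f_y.\tag{3.1}$$

Without the constraint, the functions $f_j$ only need the correct signs, with some margin. With it, their *sizes* must also satisfy (3.1). We will see that polynomials of low degree cannot meet this requirement.

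A *configuration* $E$ is a union of disjoint compact sets $E_1,\dots,E_m\subset\mathbb R^d$, with two marked points $\mathbf a\in E_1$ and $\mathbf a'\in E_2$. A point $\mathbf z\in E_j$ has label $y(\mathbf z)=j$. The configuration has *margin* $\rho$ if (2.1) can be satisfied on all of $E$. It is *$(D,\eta)$-rigid* if every polynomial map $\mathbf F:\mathbb R^d\to\mathbb R^m$ of total degree at most $D$ satisfies

$$\|\mathbf F(\mathbf a)-\mathbf F(\mathbf a')\|\le\eta\max_{\mathbf z\in E}\operatorname{dist}\big(\mathbf F(\mathbf z),\mathcal C_{y(\mathbf z)}\big).\tag{3.2}$$

Norms and distances are Euclidean unless marked otherwise. Rigidity is preserved by dilations of $E$.

**Proposition 1.** *For every $\Lambda\ge1$ there are $\delta\in(0,1/3)$ and $n_0$ with the following property. Let $n\ge n_0$. Suppose that a configuration with $m\le k$ classes has margin $\rho$, is $(D,\delta^2)$-rigid, and lies in the ball of radius $r\le\delta$ about the origin. If*

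$$nr^{2D}\le1\qquad\text{and}\qquad\min\{|E|,\ m(D+1)^d+3\}\le n^{1/3},$$

*then the conclusion of Theorem 1 holds.*

To obtain $P$, we add many uninformative coordinates to the configuration and then rotate it. On the resulting points, any given kernel is close to a smooth kernel on $\mathbb R^d$ plus a diagonal term. This diagonal effect is familiar for rotation invariant kernels (El Karoui 2010; Donhauser, Wu, and Yang 2021). It lets the machine memorize single observations at a known cost. A term of degree above $D$ costs more than memorizing the whole sample, however small $\lambda$ is. The fit therefore predicts with what is essentially a polynomial of degree $D$, and (3.2) prevents it from distinguishing $\mathbf a$ from $\mathbf a'$.

## 4. EXAMPLES

### 4.1 EXAMPLE WITH CLASSES ON A CIRCLE

Let $E_j$ be the single point $r\mathbf w_j$, where $\mathbf w_j=(\cos(2\pi j/m),\sin(2\pi j/m))$ and $r\le1$. The functions $t_j(\mathbf z)=\langle\mathbf w_j,\mathbf z\rangle-r\cos^2(\pi/m)$ give margin $r\sin^2(\pi/m)\ge4r/m^2$.

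**Proposition 2.** *If $D\ge1$, $0<\eta\le1$, and $m\ge20\pi D/\eta$, then this configuration is $(D,\eta)$-rigid.*

This example gives part (a) of Theorem 1.

### 4.2 EXAMPLE WITH CLASSES AT MANY SCALES

For $L>0$, let

$$E_y=\{\mathbf z\in\mathbb R^m:\ e^{-5L}\le z_y\le1,\ \ -1\le z_j\le-e^{-5L}\text{ for }j\ne y\},$$

with $\mathbf a=e^{-5L}(1,-1,-1,\dots,-1)$ and $\mathbf a'=e^{-5L}(-1,1,-1,\dots,-1)$. The coordinate functions give margin $e^{-5L}$.

**Proposition 3.** *There are absolute constants $c_0,C_0>0$ such that, if $m\ge3$ and $L\ge C_0\log m$, then $D=\lfloor c_0mL\log m\rfloor\ge1$ and this configuration is $(D,e^{-L/2})$-rigid.*

This example gives part (b). A degree proportional to the number $L$ of scales is familiar from rational approximation (Newman 1964) and from intersections of halfspaces (Sherstov 2013). To get the sharp factor $m\log m$, we use a random walk. Each step changes the class and rescales two coordinates at random. By (3.1), it raises the expected logarithmic size of the polynomial by order $\log m$. There is room for order $mL^2$ steps, whereas a polynomial of degree $D$ can gain only $O(DL)$ in logarithmic size.

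## 5. DISCUSSION

On separable problems, the comparison between the two approaches is one-sided. A decision function with zero loss under $V_0$ and the constraint also has zero loss under (2.3), with the same kernel and norm. Margin guarantees for the RMSVM therefore carry over to one-versus-rest. Theorem 1 shows that the converse fails by an exponential factor, even after a change of kernel. Moreover, for $k\le\rho^{-c}$, the order of the exponent is the same for all $\gamma\le1/2$.

Fisher consistency alone does not force this cost. For losses that depend only on the differences $f_y-f_j$, the constraint is merely a normalization, and some hinge losses of this kind are Fisher consistent (Fathony et al. 2016; Duchi, Khosravi, and Ruan 2018). The cost comes from combining the constraint with a separate margin requirement on each $f_j$.

Our results are worst-case statements. The hard distributions are unbalanced, and their dimension exceeds $n$. We have not proved such bounds for balanced classes, in low dimension, for discontinuous kernels, or for $\gamma=1$. For $k>\rho^{-c}$, the bounds on $\log N(k,\rho)$ still differ by logarithmic factors.

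## APPENDIX: PROOFS OF THE SAMPLE COMPLEXITY RESULTS

We first prove Proposition 1, which needs two lemmas. Write $\Delta(\mathbf f)=f_1-f_2$.

**Lemma A.1.** *Let $\mathcal K$ be a finite set of kernels. For each $K\in\mathcal K$ there is a series $\kappa_K(t)=\sum_{l\ge0}\alpha_lt^l$ with nonnegative summable coefficients, such that the following holds. For every finite set $\mathcal X$ of unit vectors in a Euclidean space and every $\varepsilon>0$, there is a linear isometry $U$ of that space into $\ell^2$ with*

$$|K(U\mathbf x,U\mathbf x')-\kappa_K(\langle\mathbf x,\mathbf x'\rangle)|\le\varepsilon\qquad(\mathbf x,\mathbf x'\in\mathcal X,\ K\in\mathcal K).$$

**Proof:** Let $U$ be uniform on $SO(s)$, where $s\ge3$ and $\mathbb R^s\subset\ell^2$. For unit vectors in $\mathbb R^s$, the mean of $K(U\mathbf x,U\mathbf x')$ is a function $\kappa_{K,s}$ of $\langle\mathbf x,\mathbf x'\rangle$. By uniform continuity of $K$, these functions are uniformly bounded and equicontinuous. Along a subsequence of $s$, they converge uniformly for all $K\in\mathcal K$. Each limit $\kappa_K$ is continuous and positive semidefinite on spheres of every dimension. By Schoenberg (1942), such a function is a power series of the stated form.

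The function $U\mapsto K(U\mathbf x,U\mathbf x')$ has a bound and a modulus of continuity, in the Hilbert–Schmidt metric, that do not depend on $s$. By concentration of measure on $SO(s)$ (Gromov and Milman 1983), such a function minus its mean tends to zero in probability as $s\to\infty$. A union bound finishes the proof. □

**Lemma A.2.** *If $E$ is $(D,\eta)$-rigid, then there are a set $Z\subset E$ containing $\mathbf a$ and $\mathbf a'$, with $|Z|\le m(D+1)^d+3$, and a probability vector $w$ on $Z$, such that*

$$\Delta(\mathbf F(\mathbf a))-\Delta(\mathbf F(\mathbf a'))\le\sqrt2\,\eta\sum_{\mathbf z\in Z}w_{\mathbf z}\operatorname{dist}(\mathbf F(\mathbf z),\mathcal C_{y(\mathbf z)})$$

*for all $\mathbf F$ of degree at most $D$.*

**Proof:** The distance from $\mathbf f$ to $\mathcal C_y$ is the maximum of $\langle\mathbf g,\mathbf f\rangle$ over vectors $\mathbf g$ of norm at most one in the polar cone. Thus the maximum in (3.2) is the support function of a compact set $\Gamma$ of linear functionals $\mathbf F\mapsto\langle\mathbf g,\mathbf F(\mathbf z)\rangle$. By (3.2), it dominates the functional $\{\Delta(\mathbf F(\mathbf a))-\Delta(\mathbf F(\mathbf a'))\}/(\sqrt2\eta)$, which therefore lies in the convex hull of $\Gamma$. The space of maps $\mathbf F$ has dimension at most $m(D+1)^d$. Apply Carathéodory's theorem and add the two marked points. □

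**Proof of Proposition 1:** We take $\delta$ small and then $n_0$ large. Constants in $O(\cdot)$ depend only on $\Lambda$.

*Step 1: Normalization.* Divide the decision functions and the loss by $k$. This replaces $\lambda$ by $k\lambda$, and we keep the same symbols. Now $V(\mathbf f,y)\ge\sum_{j\ne y}[1/k+f_j]_+$. When $\sum_jf_j=0$, it follows that

$$V(\mathbf f,1)\ge\tfrac12[1-\Delta(\mathbf f)]_+,\qquad\operatorname{dist}(\mathbf f,\mathcal C_y)\le\sqrt2\,V(\mathbf f,y),\tag{A.1}$$

where distances refer to the first $m$ coordinates. For the first inequality, note that $V(\mathbf f,1)$ is at least both $1-1/k-f_1$ and $1/k+f_2$. For the second, move the positive parts of all $f_j$, $j\ne y$, to coordinate $y$.

Let $\mathbf c_y$ be the $y$th unit vector minus $(1/k,\dots,1/k)$. Then $V(\mathbf c_y,y)=0$ and $V(\mathbf c_1,y)\le\Lambda$.

*Step 2: The distribution.* Take $Z$ and $w$ from Lemma A.2, and let $q=1/(6\Lambda)$. Define

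$$\pi_{\mathbf z}=(1-q-2\delta)I(\mathbf z=\mathbf a)+qI(\mathbf z=\mathbf a')+\delta w_{\mathbf z}+\delta/|Z|.$$

Let $\mathbf e_{\mathbf z,i}$, for $\mathbf z\in Z$ and $i\le n^3$, be orthonormal vectors orthogonal to $\mathbb R^d$. The set $\mathcal X$ consists of the unit vectors $\mathbf z+(1-\|\mathbf z\|^2)^{1/2}\mathbf e_{\mathbf z,i}$. We say that such a vector lies *over* $\mathbf z$. Apply Lemma A.1 with a small $\varepsilon$, chosen below, and identify $\mathcal X$ with $U\mathcal X$.

To sample from $P$, draw $\mathbf z$ from $\pi$, draw a uniform point over $\mathbf z$, and give it the label $y(\mathbf z)$. Then $P\in\mathcal P(k,\rho)$, with $t_j\equiv-1$ for $j>m$.

Let $\hat\pi_{\mathbf z}$ be the sample proportions. Since $\pi_{\mathbf z}\ge\delta/|Z|$ and $|Z|\le n^{1/3}$, Chebyshev's inequality shows that the event

$$\text{all }\mathbf x_i\text{ are distinct, and }|\hat\pi_{\mathbf z}-\pi_{\mathbf z}|\le\delta\pi_{\mathbf z}\text{ for all }\mathbf z$$

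has probability at least $1-1/n-|Z|^2/(\delta^3n)\ge0.99$. The rest of the proof takes place on this event. There, $\hat q=1-\hat\pi_{\mathbf a}\le q+O(\delta)$.

Fix $K$, $\lambda$, $V$, and a solution $\hat{\mathbf f}$ with objective value $Q$. Comparison with the constant function $\mathbf c_1$ gives

$$Q\le\Lambda\hat q\le1/6+O(\delta)\le1/4.\tag{A.2}$$

Write $\kappa=\kappa_K$ and $A=\sum_{l\ge1}\alpha_l$. We assume that $A>0$ until Step 5.

*Step 3: The fit is a polynomial plus corrections at single points.* For $\mathbf x$ over $\mathbf z$ and $\mathbf x'$ over $\mathbf z'$,

$$\kappa(\langle\mathbf x,\mathbf x'\rangle)=\kappa(\langle\mathbf z,\mathbf z'\rangle)+\tau_{\mathbf z}I(\mathbf x=\mathbf x'),\tag{A.3}$$

where $\tau_{\mathbf z}=\kappa(1)-\kappa(\|\mathbf z\|^2)\in[(1-\delta)A,A]$. Hence the Gram matrix $\mathbf M_\kappa$ on $\mathcal X$ satisfies $\mathbf M_\kappa\succeq(1-\delta)A\mathbf I$. We choose $\varepsilon$ so small that the Gram matrix of $K$ satisfies

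$$(1-\delta)\mathbf M_\kappa\preceq\mathbf M_K\preceq(1+\delta)\mathbf M_\kappa.\tag{A.4}$$

Let $\mathbf h$ be the minimum norm interpolant of the values $\mathbf c_{y_i}-\mathbf c_1$ at the training points. Then $\mathbf c_1+\mathbf h$ sums to zero and has zero training loss. By (A.4), $\|\mathbf h\|_K^2\le2n\hat q/\{(1-\delta)^2A\}$. Put $\mu=\lambda n/A$ and $\nu=\min\{1,\mu\}$. Together with (A.2), this comparison gives

$$Q\le(1/6+O(\delta))\,\nu\le\nu/4.\tag{A.5}$$

In particular, $A\|\hat{\mathbf h}\|_K^2\le n/2$.

By (A.3), $\mathbf M_\kappa$ is the Gram matrix of the features $\sqrt{\alpha_l}\,\mathbf z^{\otimes l}$, $l\ge0$, together with one private feature of size $\sqrt{\tau_{\mathbf z}}$ for each $\mathbf x$. By the upper bound in (A.4), each $\hat h_j$ agrees on $\mathcal X$ with a linear function of these features whose squared norm is at most $(1+\delta)\|\hat h_j\|_K^2$. Therefore, for $\mathbf x$ over $\mathbf z$,

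$$\hat{\mathbf f}(\mathbf x)=\mathbf G(\mathbf z)+\mathbf u_{\mathbf x},\qquad\sum_{\mathbf x\in\mathcal X}\|\mathbf u_{\mathbf x}\|^2\le(1+\delta)A\|\hat{\mathbf h}\|_K^2\le n.\tag{A.6}$$

Here $\mathbf G$ is a power series whose homogeneous part of degree $l\ge1$ has norm at most $\sqrt n\|\mathbf z\|^l$. Its truncation $\mathbf F$ at degree $D$ satisfies, on $Z$,

$$\|\mathbf F-\mathbf G\|\le\sqrt n\,r^{D+1}/(1-r)\le2\delta.$$

*Step 4: The fit favors class 1 at both marked points.* By (A.1), (A.2), (A.6), and the Cauchy–Schwarz inequality,

$$\sum_{\mathbf z}\hat\pi_{\mathbf z}\operatorname{dist}(\mathbf F(\mathbf z),\mathcal C_{y(\mathbf z)})\le\sqrt2/4+1+2\delta\le2.$$

We have $\hat\pi_{\mathbf z}\ge\delta w_{\mathbf z}/2$. Lemma A.2 with $\eta=\delta^2$ now gives

$$\Delta(\mathbf G(\mathbf a'))\ge\Delta(\mathbf G(\mathbf a))-O(\delta).\tag{A.7}$$

Suppose that $\Delta(\mathbf G(\mathbf a))\le0.05$. For a training point over $\mathbf a$, put $s_i=\sqrt2\|\mathbf u_{\mathbf x_i}\|$. Using (A.1) for the loss and (A.6) for the penalty, we get

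$$Q\ge\frac1{(1+\delta)n}\sum_{\mathbf x_i\text{ over }\mathbf a}\Big(\tfrac12[0.95-s_i]_++\tfrac14\nu s_i^2\Big).$$

Since $\nu\le1$, each summand is smallest at $s_i=0.95$. As $\hat\pi_{\mathbf a}\ge5/6-O(\delta)$, we obtain $Q\ge(0.188-O(\delta))\nu$, contrary to (A.5).

Thus $\Delta(\mathbf G(\mathbf a))>0.05$, and (A.7) gives $\Delta(\mathbf G(\mathbf a'))\ge1/30$. A point over $\mathbf a'$ with $\|\mathbf u_{\mathbf x}\|\le1/50$ has label 2 and $\hat f_1>\hat f_2$, so it is misclassified. By (A.6), all but $2500n$ of the $n^3$ points over $\mathbf a'$ are of this kind. The error is at least $q(1-2500/n^2)\ge1/(7\Lambda)$.

*Step 5: The case $A=0$.* Now $K$ is within $\varepsilon$ of a constant on $\mathcal X\times\mathcal X$, and (A.2) gives $\|\hat{\mathbf h}\|_K^2\le1/(2\lambda_0)$. Hence $\Delta(\hat{\mathbf f})$ varies over $\mathcal X$ by at most $2\sqrt{\varepsilon/\lambda_0}$, which is at most $0.05$ for small $\varepsilon$. If $\Delta(\hat{\mathbf f})\le0$ at some point of $\mathcal X$, then (A.1) gives $Q\ge0.475\,\hat\pi_{\mathbf a}>1/4$, contrary to (A.2). So every point over $\mathbf a'$ is misclassified.

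One $\varepsilon$ serves all of the finite set $\mathcal K$. Finally, on the unit sphere a rotation invariant kernel *equals* a series $\kappa(\langle\mathbf x,\mathbf x'\rangle)$, by Schoenberg's theorem. For such a kernel the argument applies with $\varepsilon=0$, for any $U$ and any $\lambda>0$. □

**Proof of Proposition 2:** Let $\mathbf f\in\mathbb R^m$ and $y\ne y'$, and let $\mathbf p$ be the projection of $\mathbf f$ on $\mathcal C_y$. By (3.1), $\|\mathbf p\|\le2p_y$. Also $f_y\le\operatorname{dist}(\mathbf f,\mathcal C_{y'})$. Therefore

$$\|\mathbf f\|\le3\operatorname{dist}(\mathbf f,\mathcal C_y)+2\operatorname{dist}(\mathbf f,\mathcal C_{y'}).\tag{A.8}$$

Let $\epsilon$ be the maximum in (3.2), and let $S$ be the maximum of $\|\mathbf F\|$ on the whole circle of radius $r$. By Bernstein's inequality for trigonometric polynomials, $\mathbf F$ changes by at most $2\pi DS/m\le\eta S/10$ along an arc of angle $2\pi/m$. A point where $S$ is attained is within this angle of two points of $E$ with different labels. So (A.8) gives $S\le5(\epsilon+S/10)$, that is, $S\le10\epsilon$. Hence $\|\mathbf F(\mathbf a)-\mathbf F(\mathbf a')\|\le\eta S/10\le\eta\epsilon$. □

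The next lemma supplies the steps of the random walk.

**Lemma A.3.** *Let $R\ge4$, let $\omega$ have the arcsine law on $[1/R,1]$, and put $\xi=\log\{(1+1/R-\omega)/\omega\}$. Then $\xi$ is symmetric, $|\xi|\le\log R$, and $\mathbb E\xi^2\le C$. For every polynomial $p$ of degree at most $D$ and every real $x$,*

$$\log|p(0)|\le\mathbb E\log|p(1/\omega)|+3D/\sqrt R,\tag{A.9}$$

$$\log|p(x)|\le\mathbb E\log|p(-xe^{\xi})|+3D/\sqrt R.\tag{A.10}$$

**Proof:** The reflection $\omega\mapsto1+1/R-\omega$ preserves the law of $\omega$ and changes the sign of $\xi$. Both variables lie in $[1/R,1]$. Moreover, $\mathbb E\xi^2\le4\mathbb E\log^2\omega\le C$, because $\omega$ stochastically dominates the arcsine law on $[0,1]$.

The classical formula for the logarithmic potential of the arcsine law gives

$$\mathbb E\log|\omega-\zeta|\ge\log\frac{1-1/R}4\quad(\zeta\in\mathbb C),\qquad\mathbb E\log\omega=\log\frac{(1+R^{-1/2})^2}4.$$

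Subtracting,

$$\mathbb E\log|1-\zeta/\omega|\ge\log\frac{1-R^{-1/2}}{1+R^{-1/2}}\ge-\frac3{\sqrt R}.$$

If $p(0)\ne0$, write $p(s)=p(0)\prod_i(1-\zeta_is)$ and sum over the factors to get (A.9). If $p(0)=0$, there is nothing to prove. For (A.10), apply (A.9) to $s\mapsto p(x-x(1+1/R)s)$. □

**Proof of Proposition 3:** Absolute constants $c_1,c_2>0$ appear in Steps 2 and 3. We set $\epsilon=\min\{1/2,c_2/4\}$, $c_0=c_1c_2/20$, and $R=e^{L/16}$. We take $C_0$ large, so that in particular $D\ge1$, $R\ge4$, and $3mD/\sqrt R\le\epsilon$.

By homogeneity, it is enough to show that $\|\mathbf F(\mathbf a)-\mathbf F(\mathbf a')\|\le e^{-L/2}$ whenever the maximum in (3.2) is at most one. In that case (3.1) implies, on $E_y$,

$$\sum_{j\ne y}|F_j|\le F_y+\sqrt m,\qquad\|\mathbf F\|\le2F_y+3\sqrt m.\tag{A.11}$$

Let $S$ be the maximum of $\|\mathbf F\|$ on the small cube $\|\mathbf z\|_\infty\le e^{-4L}$, attained at $\mathbf z^*$. We claim that

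$$S\le8\sqrt m/\epsilon.\tag{A.12}$$

Given the claim, apply Markov's inequality for polynomial derivatives to $t\mapsto\mathbf F(t,-t,-e^{-5L},\dots,-e^{-5L})$ on $|t|\le e^{-4L}$. It yields

$$\|\mathbf F(\mathbf a)-\mathbf F(\mathbf a')\|\le2e^{-L}D^2S\le e^{-L/2}$$

for large $C_0$, as required. Suppose from now on that (A.12) fails.

*Step 1: Averaging.* With independent copies $\omega_j$ of $\omega$, define

$$\mathbf G(\mathbf z)=\mathbb E\,\mathbf F\big(\mathbf z^*+e^{-2L}(z_1/\omega_1,\dots,z_m/\omega_m)\big).$$

This is a polynomial map of degree at most $D$. For $\mathbf v\in[-L,L]^m$, let $\mathbf z^y(\mathbf v)$ have $y$th coordinate $e^{v_y}$ and other coordinates $-e^{v_j}$. When $\mathbf z=\mathbf z^y(\mathbf v)$, the argument of $\mathbf F$ above always lies in $E_y$.

Fix such a $\mathbf z$. By (A.9) and Jensen's inequality, $|p(0)|\le e^{3D/\sqrt R}\,\mathbb E|p(1/\omega)|$. Apply this in each of the $m$ coordinates to the component of $\mathbf F$ in the direction of $\mathbf F(\mathbf z^*)$. We get $S\le2\mathbb E\|\mathbf F\|$, with $\mathbf F$ evaluated at the random argument above. Averaging (A.11) then shows that, at $\mathbf z^y(\mathbf v)$,

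$$G_y\ge S/4-\tfrac32\sqrt m\ge S/8,\qquad\sum_{j\ne y}|G_j|\le(1+\epsilon)G_y.\tag{A.13}$$

On the other hand, Chebyshev's growth bound along lines through the origin gives $\|\mathbf F\|\le S(2e^{4L})^D\le Se^{5LD}$ on the unit cube. Define

$$U_y(\mathbf v)=\log\|\mathbf G(\mathbf z^y(\mathbf v))\|_\infty,\qquad W_{jy}(\mathbf v)=U_y(\mathbf v)-\log|G_j(\mathbf z^y(\mathbf v))|\in[0,\infty].$$

We have shown that

$$\log S-3\le U_y\le\log S+5LD.\tag{A.14}$$

By (A.13), $W_{yy}\le\epsilon$ and $\sum_{j\ne y}e^{-W_{jy}}\le3/2$. So for every set $J$ of indices different from $y$,

$$\sum_{j\in J}W_{jy}\ge\tfrac25|J|\log|J|.\tag{A.15}$$

Indeed, this is trivial for $|J|\le1$. For $|J|\ge2$, Jensen's inequality gives the larger bound $|J|\log(2|J|/3)$.

*Step 2: The random walk.* Let $j\ne y$, and let $\xi,\xi'$ be independent copies of the variable in Lemma A.3. Obtain $\mathbf v'$ from $\mathbf v$ by adding $\xi$ to $v_j$ and $\xi'$ to $v_y$. Apply (A.10) to $G_j$ in coordinates $j$ and $y$, starting from $\mathbf z^j(\mathbf v)$. Both signs change, so the new point is $\mathbf z^y(\mathbf v')$. For $\mathbf v\in[-L,L]^m$ with $|v_j|,|v_y|\le3L/4$, this gives

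$$U_j(\mathbf v)\le\mathbb E\big[U_y(\mathbf v')-W_{jy}(\mathbf v')\big]+2\epsilon.\tag{A.16}$$

We next choose densities against which to integrate (A.16). Fix a smooth density $\varphi$ that is positive on $(-1/2,1/2)$ and zero elsewhere. Put

$$\varphi_0(v)=\varphi(v/L)/L,\qquad\varphi_1(v)=\mathbb E\varphi_0(v-\xi),\qquad\varphi_2(v)=\mathbb E\varphi_0(v-\xi-\xi').$$

All three are supported in $[-5L/8,5L/8]$. Since $\xi$ has mean zero and bounded variance, Taylor's formula gives $|\varphi_2-\varphi_0|\le C/L^3$. Hence there is an absolute $c_1>0$ such that, for $0\le t\le T=c_1L^2$,

$$\psi_t=\frac1{2L}+t(\varphi_2-\varphi_0)$$

is a density on $[-L,L]$ with values in $[1/(4L),3/(4L)]$. On the interval $I_0=[-L/8,L/8]$ we have $\varphi_2\ge c'\psi_t$, where $c'=\min_{|v|\le1/4}\varphi(v)>0$.

*Step 3: Growth along the walk.* Write $\mathcal I_{yj}(H,\phi)$ for the integral of $H(\mathbf v)$ against $\varphi_1(v_y)\,\phi(v_j)\prod_{l\ne y,j}\psi_t(v_l)$. Define

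$$\Phi(t)=\sum_{y=1}^m\int U_y(\mathbf v)\,\varphi_1(v_y)\prod_{j\ne y}\psi_t(v_j)\,d\mathbf v.$$

This is a polynomial in $t$, and

$$\Phi'(t)=\sum_y\sum_{j\ne y}\big\{\mathcal I_{yj}(U_y,\varphi_2)-\mathcal I_{yj}(U_y,\varphi_0)\big\}.$$

Integrate (A.16) with $v_j\sim\varphi_1$, $v_y\sim\varphi_0$, and the other coordinates distributed as $\psi_t$, all independent. Then $v_j'\sim\varphi_2$ and $v_y'\sim\varphi_1$, so

$$\mathcal I_{jy}(U_j,\varphi_0)\le\mathcal I_{yj}(U_y,\varphi_2)-\mathcal I_{yj}(W_{jy},\varphi_2)+2\epsilon.$$

Summing over ordered pairs gives

$$\Phi'(t)\ge\sum_y\sum_{j\ne y}\mathcal I_{yj}(W_{jy},\varphi_2)-2\epsilon m^2.\tag{A.17}$$

Fix $y$. Draw $v_y$ from $\varphi_1$ and the other coordinates independently from $\psi_t$, and let $J=\{j\ne y:v_j\in I_0\}$. Since $W_{jy}\ge0$ and $\varphi_2\ge c'\psi_t$ on $I_0$, (A.15) gives

$$\sum_{j\ne y}\mathcal I_{yj}(W_{jy},\varphi_2)\ge c'\,\mathbb E\sum_{j\in J}W_{jy}\ge\tfrac25c'\,\mathbb E\big(|J|\log|J|\big)\ge c_2\,m\log m.$$

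For the last step, note that $|J|$ is binomial with $m-1\ge2$ trials and success probability at least $1/16$. The bound follows from Jensen's inequality for large $m$, and from $\Pr(|J|\ge2)\ge1/256$ for the remaining $m$.

By (A.17) and the choice of $\epsilon$, $\Phi'(t)\ge\frac12c_2m^2\log m$ on $[0,T]$. By (A.14), $\Phi(T)-\Phi(0)\le m(5LD+3)\le8mLD$. Therefore

$$D\ge\frac{c_1c_2}{16}\,mL\log m,$$

which contradicts the definition of $D$. This proves (A.12). □

**Proof of Theorem 1:** Let $\delta$ be as in Proposition 1.

(a) Use Proposition 2 with $r=\delta$, $D=\lceil\log n\rceil$, and $m=\lceil20\pi D/\delta^2\rceil$. Then $nr^{2D}\le1$, and $|E|=m\le n^{1/3}$ for large $n_0$. Since $m=O(\log n)$, condition (a) with a small $c$ ensures that $m\le k$ and $4\delta/m^2\ge\rho$. Proposition 1 applies.

(b) Let $C_1\ge C_0$ be large, depending on $\delta$. Put $L_*=\frac17\log(1/\rho)$ and $H(m,L)=c_0mL^2\log m$. For small $c$ and large $n_0$, condition (b) gives

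$$L_*\ge C_1\log k,\qquad H(3,C_1\log3)\le\log n\le H(k,L_*).$$

We can therefore choose $3\le m\le k$ and $C_1\log m\le L\le L_*$ with

$$H(m,L)/2\le\log n\le H(m,L).$$

To see this, start at $m=3$ and increase $L$ continuously to $L_*$. Then increase $m$ one step at a time, noting that each step at most doubles $H$.

Take the configuration of Proposition 3 and dilate it by $e^{-2L}$. It has margin $e^{-7L}\ge\rho$. For large $C_1$, it is $(D,\delta^2)$-rigid and lies in the ball of radius $r=e^{-L}\le\delta$. We have $\log n\le H(m,L)\le2LD$, so $nr^{2D}\le1$. Finally, for large $C_1$,

$$\log\{m(D+1)^m+3\}\le CmL\le H(m,L)/6\le\tfrac13\log n.$$

Proposition 1 applies again. □

**Proof of Theorem 2:** We use the standard margin bound (Bartlett and Mendelson 2002). Suppose that $K(\mathbf x,\mathbf x)\le1$ and $B_0\ge1$. If a fitted binary classifier $b+h$ always has $\|h\|_K\le B_0$ and functional margin at least $1/2$ on the training set, then the expected probability of a wrong or zero sign is at most $CB_0/\sqrt n$. The intercept causes no difficulty, since it can be clipped to $[-B_0-1,B_0+1]$ without changing any sign or losing this margin.

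(i) The $j$th binary problem has the zero-loss solution $t_j/\rho$. So the fitted function has $\|\hat h_j\|_K\le1/\rho$ and total training loss at most $n\lambda/(2\rho^2)\le1/2$. Apply the margin bound to each $j$. The argmax rule is correct whenever all $k$ signs are correct.

(ii) Suppose that some $\mathbf f$ sums to zero, has $f_j(\mathbf X)\le-1$ almost surely for $j\ne Y$, and has $\|\mathbf h\|_K\le B_0$. For $\lambda\le1/(nB_0^2)$, a solution of (2.2) then has norm at most $B_0$ and total training loss at most $1/2$. At every training point, $\hat f_j\le-1/2$ for $j\ne y_i$, and so $\hat f_{y_i}\ge1$. As in (i), the expected error is at most $CkB_0/\sqrt n$.

It remains to construct $\mathbf f$. The kernel $K=\sum_l2^{-l-1}\langle\mathbf x,\mathbf x'\rangle^l$ is, up to scale, that of Shalev-Shwartz, Shamir, and Sridharan (2011). A product of $l$ linear functionals of norm at most one has $K$-norm at most $2^{(l+1)/2}$. Hence a product of $D$ affine functions $\langle\mathbf w,\mathbf x\rangle+\beta$, with $\|\mathbf w\|\le1$ and $|\beta|\le5$, has $K$-norm at most $2\cdot7^D$. Below, $\bar g=k^{-1}\sum_jg_j$.

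First, let $T_D$ be the Chebyshev polynomial and put $g_j=T_D(1+t_j/2)$. This is one half of a product of $D$ affine functions of the above kind. On class $y$, we have $|g_j|\le1$ for $j\ne y$. Also $g_y\ge(1+\sqrt\rho)^D/2\ge4k$ for some $D\le C\rho^{-1/2}\log k$. Thus $f_j=g_j-\bar g$ has the required properties, with $\log B_0\le C\rho^{-1/2}\log k$.

Second, let $L=\lceil\log_2(1/\rho)\rceil$ and $s=\lceil\log k\rceil$. Following Newman (1964), put

$$p(t)=\prod_{i=0}^L(t+2^{-i})^{2s},\qquad g_j=p(t_j)\prod_{l\ne j}p(-t_l).$$

For $t\in[\rho,2]$, some $i$ satisfies $2^{-i}\le t\le2^{1-i}$, so $0\le p(-t)/p(t)\le9^{-s}\le k^{-2}$. On class $y$ it follows that $0\le g_j\le k^{-4}g_y$ for $j\ne y$, while $g_y\ge p(0)^k$. Hence $g_j-\bar g\le-p(0)^k/(2k)$, and we may take $f_j=2k\,p(0)^{-k}(g_j-\bar g)$. Each $g_j$ has $2ks(L+1)$ affine factors, and $p(0)=2^{-sL(L+1)}$. Therefore $\log B_0\le Ck\log k\,\log^2(1/\rho)$.

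Use the better of the two constructions, and absorb the factor $Ck$ into $B$. □
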